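# Profiling Pareto Fronts by Descent and Isotropic Noise: The Sharp Exponent for Regular Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective Langevin dynamics (MOO-LD) follows a common descent direction to reach the Pareto front and relies on noise to spread along it. We determine how well this strategy can cover the front at stationarity. Consider $m\ge3$ smooth, strongly convex objectives on $\mathbb R^d$, $d\ge 2$, with condition number $\kappa$. Put $k=\min\{m-1,d\}$ and
$$N=1+\kappa(k-1).$$
For every $1<\gamma<N$ we construct quadratic objectives on which $n$ independent stationary samples have Hausdorff error $\Omega(n^{-1/\gamma})$ with probability at least one half. This holds for **every** common descent rule with isotropic Gaussian noise, at every noise level, in continuous or discrete time. Conversely, continuous-time MOO-LD at low temperature attains error $O((\log n/n)^{1/N})$, under a standard rank condition when $m\le d$. Its worst-case exponent is therefore optimal in this class, although well-placed points achieve $O(n^{-1/k})$. Under the same assumptions, if inaccurate samples may be discarded for free, the worst-case exponent of optimally tuned MOO-LD is $(k+\min\{N,d\})/2$.

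## 1 Introduction

A solution set that profiles a Pareto front has to meet two requirements. Each of its points should be near the front, and each part of the front should be near one of its points. Liu, Tong and Liu [1] assign these tasks to two mechanisms in MOO-LD: multiple gradient descent provides accuracy, and Gaussian noise provides coverage.

Their bounds concern accuracy. For strongly convex objectives, they control the mean and an exponential moment of the squared min-norm gradient. Coverage is studied by experiment. Where MOO-LD performs poorly, they point to long burn-in and non-convexity [1, Appendix G].

We show that there is a third obstruction, which is present at exact stationarity and for quadratic objectives. A step that improves all objectives is not neutral about which trade-off it approaches. Combined with isotropic noise, such steps can push the process away from a corner of the Pareto set. Our contributions are the following.

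- **A lower bound for all descent rules.** For $k\ge2$ we construct instances on which any such sampler either spends time away from the front or gives the $r$-neighborhood of one Pareto point mass $O(r^\gamma)$. Here $\gamma$ is arbitrarily close to $N$ (Theorem 3.1).
- **A matching coverage guarantee.** Under Assumption 1 below, MOO-LD at low temperature gives the $r$-neighborhood of every Pareto point mass $\Omega(r^N)$ (Theorem 3.2).
- **Sharp sample exponents.** These bounds determine the worst-case exponent of the number of stationary samples needed to profile the front, with or without post-processing (Theorems 3.3 and 3.4).

For example, take three objectives with $\kappa=100$. The front is a surface, and $O(r^{-2})$ points describe it to accuracy $r$. For unfiltered independent stationary samples, the worst-case exponent is $101$, and no choice of descent direction lowers it.

## 2 Background

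**Objectives.** Let $f=(f_1,\dots,f_m):\mathbb R^d\to\mathbb R^m$ with $m\ge2$. Its Pareto set is $P$ and its Pareto front is $f(P)$.

**Assumption 1.**

1. Each $f_i$ has a Lipschitz Hessian, and $\mu I\preceq\nabla^2f_i\preceq LI$ with $\mu>0$. We write $\kappa=L/\mu$.
2. If $m\le d$, then $\nabla f_1(p),\dots,\nabla f_m(p)$ are affinely independent for every $p\in P$.

The second item is the usual corank-one condition. It holds after a generic linear perturbation when $d>2m-4$ [7, Theorem 4.1].

Let $\Lambda$ be the probability simplex in $\mathbb R^m$. Put $F_\lambda=\sum_i\lambda_if_i$ and $x_\lambda=\arg\min F_\lambda$. Then $P=\{x_\lambda:\lambda\in\Lambda\}$ [7, Proposition 2.5]. Throughout,
$$k=\min\{m-1,d\},\qquad N=1+\kappa(k-1).$$
Since $\lambda\mapsto x_\lambda$ is Lipschitz, $P$ has an $r$-net of size $O(r^{-k})$.

**Multiple gradient descent.** Let $g^*(x)=\nabla F_{\lambda^*}(x)$ be the shortest vector in the convex hull of the gradients [3, 4]. Its optimality conditions are
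$$s_i:=\langle g^*,\nabla f_i\rangle-|g^*|^2\ge0,\qquad \lambda_i^*s_i=0. \tag{1}$$
Strong convexity and smoothness give
$$\mu|x-x_{\lambda^*}|\le|g^*(x)|\le L\operatorname{dist}(x,P). \tag{2}$$

**Descent with noise.** We call a probability measure $\rho$ stationary for $dX_t=-b(X_t)\,dt+\sqrt{2\alpha}\,dW_t$ if
$$\int(\alpha\Delta\varphi-\langle b,\nabla\varphi\rangle)\,d\rho=0\qquad\text{for all }\varphi\in C_c^\infty. \tag{3}$$
MOO-LD is the case $b=g^*$. Our lower bound applies to the following larger class.

**Definition 2.1.** A probability measure $\rho$ is a *descent law* for $f$ if one of the following holds.

1. *(Continuous time.)* Equation (3) holds for some $\alpha>0$ and some locally bounded Borel field $b$ with $\langle b,\nabla f_i\rangle\ge0$ for all $i$.
2. *(Discrete time.)* There are $\sigma>0$ and random variables $X,Y$, with $f_i(Y)\le f_i(X)$ for all $i$, such that $X$ and $Y+\sigma\xi$ both have law $\rho$. Here $\xi\sim\mathcal N(0,I)$ is independent of $(X,Y)$.

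The descent rule may use complete knowledge of $f$. The first case covers locally bounded non-conflicting aggregators in the sense of [5]. The second covers Euler-discretized MOO-LD with step size at most $2/L$, monotone line searches, and exact moves to a dominating Pareto point.

We use two standard facts from [8, Chapters 1–4].

- **(F1)** If $b$ is locally bounded, a probability solution of (3) has a positive continuous density. If $|b|\le M\sqrt\alpha$ on $B(p,2\sqrt\alpha)$, the ratio of the supremum to the infimum of this density on $B(p,\sqrt\alpha)$ is at most $C(d,M)$. This is Harnack's inequality after rescaling.
- **(F2)** If $b$ is locally bounded and some $C^2$ function $V\to\infty$ satisfies $\alpha\Delta V-\langle b,\nabla V\rangle\to-\infty$ at infinity, then (3) has exactly one probability solution.

By (1) and (2), (F2) applies to MOO-LD with $V=f_1$. We denote its stationary law by $\rho_\alpha$. By (2), (F1) applies to $\rho_\alpha$ at every $p\in P$ with $M=2L$.

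Constants $c,C>0$ may change from line to line. They depend on the objectives and the chosen exponents, but never on the descent rule, the noise level, the radius, the Pareto point or the sample size.

## 3 Main Results

All proofs are in Appendix A.

### 3.1 A Lower Bound for Every Descent Rule

**Theorem 3.1.** Let $m\ge3$, $d\ge2$, $\kappa\ge1$ and $1<\gamma<N$. There are quadratic objectives with a common Hessian that satisfy Assumption 1, and a point $p_0\in P$, with the following property. For every descent law $\rho$ and every $r>0$,
$$\rho\big(|f(x)-f(p_0)|\le r\big)\le Cr^\gamma+C\rho\big(\operatorname{dist}(f(x),f(P))>cr\big).$$

Thus any mass near $p_0$ beyond $Cr^\gamma$ is paid for by a proportional mass of inaccurate samples.

The idea is as follows. If the common Hessian is $A$, then in the coordinates $z=A^{1/2}x$ a descent step cannot increase the distance to *any subset* of the Pareto set. We make the Pareto set a narrow simplex along the softest direction of $A$, and take the subset to be its far end. Descent then cannot move a nearly optimal point back towards the tip. Meanwhile the noise has variance $1$ along the simplex and $\kappa$ in each of the $k-1$ directions across it. It moves the distance from the tip like a Bessel process of dimension $1+\kappa(k-1)$.

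### 3.2 MOO-LD Attains the Exponent

**Theorem 3.2.** Under Assumption 1 there are $c,r_0>0$ such that
$$\rho_\alpha(B(p,r))\ge c\,r^N$$
for all $p\in P$, all $r\le r_0$, and all $0<\alpha\le c\,r^2/\log(1/r)$. Without item 2 of Assumption 1, the same holds with $1+\kappa(d-1)$ in place of $N$.

The bound is uniform as $\alpha\to0$, and $N$ does not depend on $d$ once $d\ge m-1$. The removal of $d$ uses the complementarity in (1). Other descent directions need not share this property (Appendix B).

### 3.3 The Number of Samples

Given $X_1,\dots,X_n$, let $H_n$ be the Hausdorff distance between $\{f(X_1),\dots,f(X_n)\}$ and $f(P)$.

**Theorem 3.3.** The following hold for independent samples.

1. Under Assumption 1, let the samples have law $\rho_\alpha$ with $\alpha\le n^{-2/N}/\log n$. For large $n$, we have $H_n\le C(\log n/n)^{1/N}$ with probability at least $1-1/n$.
2. For the objectives of Theorem 3.1, let the samples have any one descent law, which may depend on $n$. Then $H_n\ge c\,n^{-1/\gamma}$ with probability at least $1/2$.

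The experiments in [1] remove dominated samples afterwards, which allows a higher temperature. To account for every such filter, we consider the one-sided error
$$e_n=\max_{p\in P}\min_{j\le n}|f(X_j)-f(p)|.$$
This is the least Hausdorff error of any nonempty subset of the samples.

**Theorem 3.4.** Let $N_*=(k+\min\{N,d\})/2$.

1. Under Assumption 1, for large $n$ there is a temperature at which $n$ independent samples from $\rho_\alpha$ satisfy $e_n\le n^{-1/N_*}(\log n)^C$ with probability at least $1-1/n$.
2. Let $m\ge3$, $d\ge2$ and $0<\gamma_*<N_*$. Take the objectives of Theorem 3.1 with $\gamma$ close enough to $N$. For every $\alpha>0$, any $n$ samples with marginal law $\rho_\alpha$, however dependent, satisfy $e_n\ge c\,n^{-1/\gamma_*}$ with probability at least $1/2$.

In high dimension, ideal filtering therefore turns $N$ into $(N+k)/2$. The exponent still grows linearly with $\kappa$.

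## 4 Related Works

**Noisy multi-objective descent.** The diffusion with drift $-g^*$ goes back to Schäffler, Schultz and Weinzierl [2], whose exploration guarantee is qualitative recurrence at a fixed noise level. Liu, Tong and Liu [1] characterize its stationary law and prove concentration of $|g^*|$. The theory of non-conflicting aggregation [5, 6] studies convergence to Pareto optimality or stationarity. Polyak and Shcherbakov [14] show that uniform sampling can miss a Pareto front in high dimension. We know of no earlier coverage bound for MOO-LD that is uniform as the temperature vanishes, and of no coverage lower bound for all descent rules.

**Reflected Brownian motion.** The closest known mechanism is oblique reflection in a planar wedge [9]. Williams [10] computed the invariant density, which is a power of the radius times a function of the angle. There the reflection directions are prescribed. We treat arbitrary descent rules in any dimension at positive temperature, and do not pass to a reflected process.

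**Tools.** That squared distances have a convex hull as their Pareto set is classical [11]. Quadratics with a common Hessian are used for a different impossibility result in [12]. The parametrization of regular Pareto sets by weights is developed in [7]. The function $u$ in Lemma A.3 is the dual form of the merit function of [13], and its exponential-moment argument follows the approach of [1, Theorem 3.4]. Lemma A.2 is the usual radial comparison with a Bessel process.

## 5 Conclusion

Under Assumption 1, with $m\ge3$ and $d\ge2$, MOO-LD has the best worst-case Hausdorff exponent of any descent law, and this exponent is $1+\kappa(k-1)$. To do better, a stationary sampler must filter its output, change the noise, or take steps that worsen some objective.

Our results have three limits. They concern stationary laws, not mixing times, and their constants depend on the instance. The coverage guarantees and Theorem 3.4 are proved only for continuous-time MOO-LD. Finally, if $m\le d$ and the rank condition is dropped, we only locate the worst-case exponent between $N$ and $1+\kappa(d-1)$.

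## References

[1] X. Liu, X. Tong, Q. Liu. Profiling Pareto front with multi-objective Stein variational gradient descent. NeurIPS, 2021.

[2] S. Schäffler, R. Schultz, K. Weinzierl. Stochastic method for the solution of unconstrained vector optimization problems. *J. Optim. Theory Appl.* 114, 2002.

[3] J. Fliege, B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* 51, 2000.

[4] J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.* 350, 2012.

[5] P. Quinton, V. Rey. Jacobian descent for multi-objective optimization. arXiv:2406.16232.

[6] Z. Hu, K. Ho, Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452.

[7] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, H. Teramoto. Topology of Pareto sets of strongly convex problems. arXiv:1904.03615.

[8] V. I. Bogachev, N. V. Krylov, M. Röckner, S. V. Shaposhnikov. *Fokker–Planck–Kolmogorov Equations.* AMS, 2015.

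[9] S. R. S. Varadhan, R. J. Williams. Brownian motion in a wedge with oblique reflection. *Comm. Pure Appl. Math.* 38, 1985.

[10] R. J. Williams. Recurrence classification and invariant measure for reflected Brownian motion in a wedge. *Ann. Probab.* 13, 1985.

[11] H. W. Kuhn. On a pair of dual nonlinear programs. In *Nonlinear Programming*, North-Holland, 1967.

[12] A. Roy, G. So, Y.-A. Ma. Optimization on Pareto sets: On a theory of multi-objective optimization. arXiv:2308.02145.

[13] H. Tanabe, E. H. Fukuda, N. Yamashita. New merit functions for multiobjective optimization and their properties. *Optimization*, 2024.

[14] B. Polyak, P. Shcherbakov. Why does Monte Carlo fail to work properly in high-dimensional optimization problems? arXiv:1603.00311.

## A Proofs

Both sides of our result come from testing stationarity against a function of the objectives. The first lemma allows this function to be nonsmooth.

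**Lemma A.1.** Let $\psi$ be Lipschitz and constant outside a compact set. Suppose $\Delta\psi\le q$ as distributions, where $q$ is bounded and Borel.

1. If $\rho$ satisfies (3) with $b$ locally bounded, then $\alpha\int q\,d\rho\ge\int\langle b,\nabla\psi\rangle\,d\rho$.
2. In the discrete case of Definition 2.1, put $\bar X=Y+\sigma\sqrt U\xi$, where $U$ is independent and uniform on $[0,1]$. If $\psi(Y)\le\psi(X)$, then $\mathbb Eq(\bar X)\ge0$.

*Proof.* Let $\psi_j,q_j$ be mollifications, so that $\Delta\psi_j\le q_j$. Then $\psi_j\to\psi$ uniformly, while $\nabla\psi_j\to\nabla\psi$ and $q_j\to q$ boundedly and almost everywhere.

*Claim 1.* Apply (3) to $\psi_j$ minus a constant, and pass to the limit. This is allowed because $\rho$ has a density.

*Claim 2.* The heat equation gives
$$\mathbb E\psi_j(Y+\sigma\xi)-\mathbb E\psi_j(Y)=\tfrac{\sigma^2}2\,\mathbb E\Delta\psi_j(\bar X)\le\tfrac{\sigma^2}2\,\mathbb Eq_j(\bar X).$$
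The left side tends to $\mathbb E\psi(X)-\mathbb E\psi(Y)\ge0$, and $\bar X$ has a density. ∎

**Lemma A.2.** For $\nu>0$, $\eta\ge0$ and $0<r<R$, define
$$\Omega(t)=t^{-\nu}e^{-\eta t},\qquad \Psi(T)=-\int_T^\infty\big(\Omega(\max\{\sqrt y,r\})-\Omega(R)\big)_+\,dy.$$
Let $V\ge0$ be $C^2$ on an open set and put $t=\sqrt V$. Suppose that wherever $r\le t\le R$,
$$2V\Delta V\le(\nu+\eta t)|\nabla V|^2,\qquad|\nabla V|^2\ge\mu V. \tag{4}$$
Then $\Psi(V)$ is locally $C^{1,1}$, and almost everywhere on this set
$$\Delta\Psi(V)\le r^{-\nu}|\Delta V|\,\mathbf 1_{t\le r}-\tfrac12\nu\mu\,\Omega(R)\,\mathbf 1_{r<t<R}.$$

*Proof.* The function $\Psi'$ is Lipschitz. The sets $\{t=r\}$ and $\{t=R\}$ are null because $\nabla V\ne0$ there. The cases $t<r$ and $t>R$ are immediate. For $r<t<R$,
$$\Delta\Psi(V)=(\Omega(t)-\Omega(R))\Delta V-(\nu+\eta t)\,\Omega(t)\frac{|\nabla V|^2}{2V}\le-(\nu+\eta t)\,\Omega(R)\frac{|\nabla V|^2}{2V}.$$
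The second inequality of (4) finishes the proof. ∎

**Lemma A.3.** Under item 1 of Assumption 1, the following hold for every $\alpha>0$.

1. $\rho_\alpha(\operatorname{dist}(x,P)\ge r)\le2\exp\big(d-\mu r^2/(4\kappa\alpha)\big)$.
2. $\rho_\alpha(B(p,R))\le3(\sqrt\kappa R/r)^{\kappa d}\rho_\alpha(B(p,r))$ for $p\in P$ and $0<r<R$.

*Proof. Claim 1.* Let $u(x)=\min_{\lambda\in\Lambda}(F_\lambda(x)-F_\lambda(x_\lambda))$. Then $u\ge\frac\mu2\operatorname{dist}(\cdot,P)^2$. Since $u-\frac L2|x|^2$ is concave, $\Delta u\le Ld$ as distributions. Wherever $u$ is differentiable, $\nabla u=\nabla F_\lambda$ for a minimizing $\lambda$. Hence
$$|\nabla u|^2\le2Lu,\qquad\langle g^*,\nabla u\rangle\ge|g^*|^2\ge2\mu u.$$

Take $\psi=\chi(u)$ with $\chi'(y)=\zeta(y)e^{y/(2\kappa\alpha)}$. Here $\zeta$ is smooth and nonincreasing, takes values in $[0,1]$, and vanishes for large $y$. We may use $q=\chi'(u)(Ld+\mu u/\alpha)$ in Lemma A.1, which gives
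$$\int\chi'(u)(\mu u-\alpha Ld)\,d\rho_\alpha\le0.$$
On $\{u\ge2\kappa d\alpha\}$ the integrand is at least $\alpha Ld\,\chi'(u)$. Elsewhere it is at least $-\alpha Ld\,e^d$. Letting $\zeta\uparrow1$ yields $\int e^{u/(2\kappa\alpha)}d\rho_\alpha\le2e^d$. Now apply Markov's inequality.

*Claim 2.* For $p=x_\lambda$, the function $V=F_\lambda-F_\lambda(p)$ satisfies (4) with $\nu=\kappa d$ and $\eta=0$. Also $\langle g^*,\nabla V\rangle\ge0$. Lemmas A.1 and A.2 give
$$\rho_\alpha(r<\sqrt V<R)\le2(R/r)^{\kappa d}\rho_\alpha(\sqrt V\le r).$$
The claim follows from $\frac\mu2|x-p|^2\le V\le\frac L2|x-p|^2$. ∎

### Proof of Theorem 3.1

**Step 1: the objectives.** Since $\gamma<N$, we can fix $\theta\in(0,\frac12]$ and $\delta>0$ with
$$(N-1-\kappa\theta^2)(1-\theta)\ge(\gamma-1)(1+\kappa\theta^2+\theta)+2\delta. \tag{5}$$
Let $A$ be diagonal, with entries $\kappa$ in positions $2,\dots,k$ and $1$ elsewhere. Its first $k$ entries sum to $N$. Write
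$$z=A^{1/2}x=(v,w)\in\mathbb R^k\times\mathbb R^{d-k},\qquad v=(v_1,v')\in\mathbb R\times\mathbb R^{k-1}.$$
The operators $\nabla$ and $\Delta$ always refer to $x$.

Choose a $(k-1)$-simplex $\Sigma\subset\mathbb R^{k-1}$ that lies in the ball of radius $\theta$ and contains $0$ in its interior. Put
$$\mathcal C=\{v:v_1\ge0,\ v'\in v_1\Sigma\},\qquad K=\mathcal C\cap\{v_1\le2\}.$$
Let $z_1,\dots,z_k$ be the nonzero vertices of $K\times\{0\}$, and let $z_{k+1}=0$. Choose any remaining $z_i$ in $K\times\{0\}$. Define
$$f_i(x)=\tfrac12|z-z_i|^2,\qquad p_0=0.$$
Assumption 1 holds with $\mu=1$ and $L=\kappa$, because $z_1,\dots,z_k$ are linearly independent. Moreover,
$$F_\lambda(x)-F_\lambda(x_\lambda)=\tfrac12\Big|z-\sum_i\lambda_iz_i\Big|^2. \tag{6}$$
So $P$ is $K\times\{0\}$ in the coordinates $z$.

The differences $f_{k+1}-f_i$, $i\le k$, determine $v$ affinely, and $|w|^2=2f_{k+1}-|v|^2$. Hence there is $C_1\ge 1$ such that, for $p\in P$ and $\tau\le1$,
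$$|f(x)-f(p)|\le\tau\quad\Longrightarrow\quad|v-v(p)|\le C_1\tau,\quad|w|^2\le C_1\tau. \tag{7}$$

Fix $\beta>0$ with $B(e_1,\beta)\subset\mathcal C$, and put $\varepsilon=\frac12\min\{\theta,\beta\}$. Define the open convex set
$$G_r=\{x:\operatorname{dist}(v,K)<\varepsilon r,\ |w|^2<\varepsilon r\}.$$
The theorem is trivial for $r$ bounded below. By (7), it therefore suffices to prove that, for all small $r$,
$$\rho(|v|\le r)\le Cr^\gamma+C\rho(G_r^c). \tag{8}$$
Comparing $v$ with its nearest point in $K$ shows that, on $G_r$,
$$v_1\ge-\varepsilon r,\qquad|v'|\le\theta(v_1+\varepsilon r)+\varepsilon r\le\theta(v_1+r). \tag{9}$$

**Step 2: a quantity that descent cannot decrease.** Put $o=-re_1\in\mathbb R^k$, and define
$$S=\{y\in K:|y-o|\ge1\},\qquad Q=\operatorname{dist}(v,S)^2+|w|^2,\qquad s=\tfrac12(1-Q).$$
By (6), $Q$ is a minimum of functions $2F_\lambda+\text{const}$ with $\lambda\in\Lambda$. Thus $Q(Y)\le Q(X)$ in the discrete case, and $\langle b,\nabla Q\rangle\ge0$ almost everywhere in the continuous case. Also, $s+|z|^2/2$ is convex and $\sqrt Q$ is $1$-Lipschitz in $z$. Therefore
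$$\Delta s\ge-\operatorname{tr}A\ \text{ as distributions},\qquad|\nabla s|^2\le\kappa Q. \tag{10}$$

We now compute $s$ on $G_r$. Let $t=|v-o|$. By (9), $t\ge r/2$.

Suppose first that $t\ge\frac12$. Let $y$ be the point of $K$ nearest to $v$, and let $t_y=|y-o|\ge\frac12-\varepsilon r$. Either $y\in S$, or $t_y<1$ and
$$o+(y-o)/t_y=\big(y+(1-t_y)re_1\big)/t_y\in S.$$
Hence $Q\le(\frac12+2\varepsilon r)^2+\varepsilon r\le\frac12$ for small $r$, so $s\ge\frac14$.

Suppose next that $t<\frac12$. Since $\operatorname{dist}(v,\mathcal C)<\beta r/2$, we have $v+(1-t)re_1\in\mathcal C$. Thus $o+(v-o)/t\in S$. This is the point nearest to $v$ in the whole set $\{|y-o|\ge1\}$. Consequently,
$$s=t-\tfrac12t^2-\tfrac12|w|^2\qquad\text{on }G_r\cap\{t<\tfrac12\}. \tag{11}$$

**Step 3: its Laplacian.** On the open set in (11), put $a=1+(\kappa-1)|v'|^2/t^2$. By (9), $1\le a\le1+\kappa\theta^2$. Direct differentiation gives
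$$\Delta s=\frac{N-a}t-N-(d-k),\qquad|\nabla s|^2=(1-t)^2a+|w|^2\le1+\kappa\theta^2+\theta.$$
Furthermore, $1\ge s/t\ge1-\varepsilon-t/2\ge\frac12$. Hence $s>0$ and $1/t\ge(1-\theta)/s-1$, which gives
$$\Delta s\ge\frac{(N-1-\kappa\theta^2)(1-\theta)}s-2N-d.$$
Let $s_0=\min\{\frac18,\delta/(2N+d)\}$. By Step 2, $G_r\cap\{s<s_0\}$ lies in the set in (11). So (5) yields
$$\Delta s\ge\frac{(\gamma-1)|\nabla s|^2+\delta}s\qquad\text{on }G_r\cap\{s<s_0\}. \tag{12}$$

**Step 4: the test function.** Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,s_0]$ and is supported in $(-2,2s_0)$. Put
$$\omega(y)=\zeta(y)\big(1+y_+^2/r^2\big)^{-(\gamma-1)/2},\qquad\psi=-\int_0^s\omega(y)\,dy.$$
Then $\psi$ is a nondecreasing function of $Q$, and it is constant where $Q\ge5$. As measures,
$$-\Delta\psi=\omega(s)\Delta s+\omega'(s)|\nabla s|^2.$$
We bound this expression in three ways.

- Everywhere, $\omega\le1$ and $|\omega'|\le C/r$. By (10), $-\Delta\psi\ge-C/r$.
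- Where $s\ge s_0$, both $\omega$ and $|\omega'|$ are at most $Cr^{\gamma-1}$. By (10), $-\Delta\psi\ge-Cr^{\gamma-1}$.
- On $G_r\cap\{s<s_0\}$, we have $\omega'(s)\ge-(\gamma-1)\omega(s)/s$. By (12), $-\Delta\psi\ge\delta\omega(s)/s\ge0$.

Let $E=\{|v|\le6r\}$. On $E\cap G_r$ we have $0<s\le7r$, so the last bound is at least $c/r$ there. Altogether,
$$\Delta\psi\le-\frac cr\mathbf 1_{E\cap G_r}+Cr^{\gamma-1}+\frac Cr\mathbf 1_{G_r^c}.$$
Lemma A.1 now gives
$$\pi(E)\le Cr^\gamma+C\pi(G_r^c), \tag{13}$$
where $\pi=\rho$ in continuous time and $\pi$ is the law of $\bar X$ in discrete time. This proves (8) in continuous time.

**Step 5: discrete time.** Put $X'=Y+\sigma\xi$, which has law $\rho$. Since $G_r$ is open and convex, a point outside it stays outside with probability at least $\frac12$ after a centered Gaussian increment. The law of $X'$ is obtained from $\bar X$ by adding such an increment, of variance $\sigma^2(1-U)$. Hence $\pi(G_r^c)\le2\rho(G_r^c)$.

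In view of (13), it remains to show that
$$\mathbb P(|v(X')|\le r\mid Y)\le C\,\mathbb P(X'\notin G_r\mid Y)+C\,\mathbb P(\bar X\in E\mid Y). \tag{14}$$
If $Y\notin G_r$, the first probability on the right is at least $\frac12$. Otherwise write $v=v(Y)$, and choose a sign with $\pm v_2\ge0$. By (9), the event $\sigma(\pm\sqrt\kappa\,\xi_2-\theta\xi_1)>\theta(v_1+r)$ forces $X'\notin G_r$. Since $\kappa\ge1$,
$$\mathbb P(X'\notin G_r\mid Y)\ge\mathbb P\big(\sigma\xi_1>\theta(v_1+r)\mid Y\big). \tag{15}$$
There are three cases.

- If $v_1\ge3r$, then $\theta(v_1+r)\le v_1-r$. The left side of (14) is at most $\mathbb P(\sigma\xi_1\ge v_1-r\mid Y)$, so (15) bounds it.
- If $v_1<3r$ and $\sigma\ge r$, the right side of (15) is at least $\mathbb P(\xi_1>2)$.
- If $v_1<3r$ and $\sigma<r$, then $|v|\le5r$ by (9). Thus $\mathbb P(\bar X\in E\mid Y)\ge\mathbb P(\sqrt\kappa|\xi|\le1)$.

This proves (14), and hence (8). ∎

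For the coverage guarantee we need a radial coordinate whose Laplacian involves only $k$ directions to leading order.

**Lemma A.4.** Under Assumption 1 there are $c_0,R_0>0$ and $C_0\ge1$ with the following property. For every $p\in P$ and every sufficiently small $r$, uniformly in $p$, there are $\mu_p\in[\mu,L]$ and a function $V\ge0$ on $B(p,R_0)$ with $C^2$ norm at most $C_0$. On
$$D=\{x\in B(p,R_0):\operatorname{dist}(x,P)<c_0r\},$$
the function $V$ and $t=\sqrt V$ satisfy:

1. $|x-p|\le C_0(t+r)$ and $t\le C_0(|x-p|+r)$.
2. $\langle g^*,\nabla V\rangle\ge0$.
3. $\Delta V\le\mu_p(N+C_0t)$ and $|\nabla V|^2\ge2\mu_pV(1-C_0t)$ wherever $t\ge r$.

*Proof.* Write $p=x_\lambda$.

Suppose first that $m>d$. Take $V=F_\lambda-F_\lambda(p)$, and let $\mu_p$ be the least eigenvalue of $H=\nabla^2F_\lambda(p)$. Then $t\asymp|x-p|$, which is Claim 1, and Claim 2 follows from (1). Taylor expansion gives Claim 3, because
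$$\operatorname{tr}H\le\mu_p(1+\kappa(d-1)),\qquad|Hy|^2\ge\mu_p\,y^\top Hy.$$
This construction works for any $m$, without the rank condition, if $N$ is replaced by $1+\kappa(d-1)$.

Now let $m\le d$, so that $k=m-1$. Identify a vector of weights summing to one with its first $k$ coordinates. Put $h=(f_i-f_m)_{i\le k}$ and $J=Dh$, so that $F_y=f_m+\langle y,h\rangle$.

For $y$ in a small open convex neighborhood $\Lambda'$ of $\Lambda$, the function $F_y$ is uniformly strongly convex. Let $\phi(y)=F_y(x_y)$. Implicit differentiation gives
$$\nabla\phi(y)=h(x_y),\qquad-\nabla^2\phi(y)=M(y):=J(x_y)\big(\nabla^2F_y(x_y)\big)^{-1}J(x_y)^\top.$$
By Assumption 1, after shrinking $\Lambda'$ the matrix $M$ is Lipschitz and uniformly positive definite. Thus $\nabla\phi$ is a bi-Lipschitz diffeomorphism from $\Lambda'$ onto an open set containing $h(P)$.

For small $R_0$, the map $\ell=(\nabla\phi)^{-1}\circ h$ is therefore defined, $C^1$ and Lipschitz on the $R_0$-neighborhood of $P$. It satisfies $\ell(x_y)=y$ for $y\in\Lambda$, and $D\ell=-M(\ell)^{-1}J$.

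Move the weight of $p$ into the simplex by setting $\bar\lambda_i=(1-mr)\lambda_i+r$ for $i\le m$. With $e=\ell(x)-\bar\lambda$, define
$$V(x)=\phi(\ell(x))-\phi(\bar\lambda)-\langle e,h(x)\rangle.$$
Since $h(x)=\nabla\phi(\ell(x))$, we have
$$V=\tfrac12e^\top M(\tilde y)e,\qquad\nabla V=-J^\top e,\qquad\nabla^2V=J^\top M(\ell)^{-1}J-\sum_{i\le k}e_i\nabla^2h_i, \tag{16}$$
where $\tilde y$ lies between $\bar\lambda$ and $\ell(x)$. In particular $t\asymp|e|$, and the $C^2$ norm of $V$ is bounded.

*Claim 1.* Let $x_y$ be a Pareto point nearest to $x\in D$. Then $|\ell(x)-y|\le Cr$, so
$$|x-p|\le c_0r+C|y-\lambda|\le C(|e|+r).$$
Conversely, $|e|\le|\ell(x)-\ell(p)|+Cr\le C(|x-p|+r)$.

*Claim 2.* By (16), $\nabla V=\sum_{i\le m}(\bar\lambda_i-\ell_i(x))\nabla f_i$. The coefficients sum to zero, so
$$\langle g^*,\nabla V\rangle=\sum_{i\le m}(\bar\lambda_i-\ell_i(x))\,s_i.$$
If $s_i>0$, then $\ell_i(x_{\lambda^*})=\lambda_i^*=0$ by (1). By (2) and the Lipschitz property of $\ell$,
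$$\ell_i(x)\le C|x-x_{\lambda^*}|\le C\kappa c_0r\le r\le\bar\lambda_i,$$
provided $c_0$ is small. Every term of the sum is therefore nonnegative.

*Claim 3.* Put $\Gamma=J(p)J(p)^\top$ and $M_p=M(\lambda)$. Then $\mu M_p\preceq\Gamma\preceq LM_p$, so the $k$ eigenvalues of $M_p^{-1}\Gamma$ lie in $[\mu,L]$. Let $\mu_p$ be the least one.

When $t\ge r$, the quantities $|x-p|$, $|\ell(x)-\lambda|$ and $|\tilde y-\lambda|$ are all $O(t)$. Hence (16) gives
$$\Delta V\le\operatorname{tr}(M_p^{-1}\Gamma)+Ct\le\mu_p+(k-1)L+Ct\le\mu_pN+Ct,$$
$$|\nabla V|^2\ge e^\top\Gamma e-Ct^3\ge\mu_p\,e^\top M_pe-Ct^3\ge2\mu_pV-Ct^3.$$
Enlarging $C_0$ completes the proof. ∎

### Proof of Theorem 3.2

Take $V$ and $D$ from Lemma A.4. Fix $R$ with $C_0R<\min\{\frac12,R_0/4\}$, and let $r<R/(2C_0)$. By Claim 3 of that lemma, (4) holds on $D$ with $\nu=N$ and a constant $\eta$. Let $\Psi$ be the corresponding function of Lemma A.2.

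Put $\psi=\chi\Psi(V)$, where $\chi$ is a smooth cutoff that equals $1$ on $B(p,R_0/2)$ and is compactly supported in $B(p,R_0)$. By Claim 1, $\psi=\Psi(V)$ on $D$. By Claim 2, $\langle g^*,\nabla\psi\rangle\ge0$ there. Almost everywhere outside $D$ we have $|\nabla\psi|+|\Delta\psi|\le Cr^{-N-2}$.

For $\alpha\le1$, Lemmas A.1 and A.2 now give
$$c\,\rho_\alpha(D\cap\{t<R\})\le Cr^{-N}\rho_\alpha(D\cap\{t\le r\})+\frac C{\alpha r^{N+2}}\,\rho_\alpha(\operatorname{dist}(x,P)\ge c_0r). \tag{17}$$
By Lemma A.3, the last term is at most
$$Cr^{-N-4}\,\frac{r^2}\alpha\,e^{-cr^2/\alpha}.$$
This is at most $Cr$ when $r^2/\alpha$ exceeds a sufficiently large multiple of $\log(1/r)$.

We next bound the left side of (17). For small $\alpha$, Claim 1 of Lemma A.3 gives $\rho_\alpha(B(p,\operatorname{diam}P+1))\ge\frac12$. Its Claim 2 then gives $\rho_\alpha(B(p,R/(2C_0)))\ge c$. Every point of this ball at distance less than $c_0r$ from $P$ lies in $D\cap\{t<R\}$, and the other points have mass at most $Cr$. So the left side of (17) is at least a positive constant for small $r$.

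Finally, $D\cap\{t\le r\}\subset B(p,3C_0r)$. Hence $\rho_\alpha(B(p,3C_0r))\ge cr^N$, and rescaling $r$ proves the theorem. Without the rank condition, use the first construction in Lemma A.4. ∎

### Proof of Theorem 3.3

*Claim 1.* Let $r=(C'\log n/n)^{1/N}$. Then $r^2/(\alpha\log n)\to\infty$, so Theorem 3.2 applies for large $n$. Take an $r$-net of $P$ of size $O(r^{-k})$.

The probability that some $r$-ball around a net point contains no sample is at most $Cr^{-k}e^{-cnr^N}$. By Lemma A.3, the probability that some sample is at distance at least $r$ from $P$ is at most $Cne^{-cr^2/\alpha}$. For large $C'$ and $n$, the sum is at most $1/n$. Outside these events $H_n\le Cr$, because $f$ is Lipschitz near $P$.

*Claim 2.* Suppose $\mathbb P(H_n\le\tau)\ge\frac12$. Put $r=M\tau$, where $M>C_1/\varepsilon$ is a constant chosen below. Assume $\tau$ is small enough for (7) and (8) to apply.

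On the event $\{H_n\le\tau\}$, all samples lie in $G_r$ by (7). Independence gives $(1-\rho(G_r^c))^n\ge\frac12$, so $n\rho(G_r^c)\le\log2$.

On the same event, the closed balls of radius $C_1\tau$ around the points $v(X_j)$ cover the segment $[0,re_1/2]\subset K$. At least $M/(4C_1)$ samples therefore satisfy $|v|\le r$. Taking expectations and applying (8),
$$\frac M{8C_1}\le n\rho(|v|\le r)\le CnM^\gamma\tau^\gamma+C\log2.$$
Here $C$ does not depend on $M$. For a sufficiently large $M$ we obtain $n\tau^\gamma\ge c$. This fails for $\tau=c'n^{-1/\gamma}$ with $c'$ small, which proves the claim. ∎

### Proof of Theorem 3.4

*Claim 1.* Fix $p\in P$ and a small $\tau$. The gradients at $p$ lie in a $k$-dimensional subspace $T$. Put
$$Z=p+\{y+y':\ y\in T,\ |y|<\tau/2,\ y'\perp T,\ |y'|<\sqrt\tau/2\}.$$
This set lies in $B(p,\sqrt\tau)$ and has volume $c\tau^{(k+d)/2}$. Taylor expansion gives $|f-f(p)|\le C\tau$ on $Z$.

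If $d\le N$, take $\alpha=1$. By (F1), $\rho_1(Z)\ge c\tau^{(k+d)/2}$.

If $d>N$, take $\alpha=\tau$. Theorem 3.2 applies at radius $C\sqrt{\tau\log(1/\tau)}$. Claim 2 of Lemma A.3 then gives
$$\rho_\tau(B(p,\sqrt\tau))\ge c\,\tau^{N/2}(\log(1/\tau))^{-\kappa d/2}.$$
By Harnack's inequality (F1), $Z$ carries at least a fraction $c\tau^{k/2}$ of this mass.

In both cases, $\rho_\alpha(Z)\ge c\,\tau^{N_*}(\log(1/\tau))^{-\kappa d/2}$. Take $\tau=n^{-1/N_*}(\log n)^{C'}$ with $C'$ large, and apply a union bound over a $\tau$-net of $P$.

*Claim 2.* Since $N\ge k$, we can choose $1<\gamma'<\gamma<N$ with
$$\min\Big\{\gamma',\ \frac{k+\gamma'}2,\ \frac{k+d}2\Big\}\ge\gamma_*. \tag{18}$$
All gradients have the same last $d-k$ coordinates, namely $w$. So $g^*$ splits into $w$ and the min-norm gradient of the $k$-dimensional instance. By uniqueness in (F2), $\rho_\alpha$ is the product of the stationary law of that instance and $\mathcal N(0,\alpha I_{d-k})$.

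For small $R\ge\sqrt\alpha$, apply (8) at radius $R^{\gamma'/\gamma}\ge R$, and bound its last term by Lemma A.3. This gives
$$\rho_\alpha(|v|\le R)\le CR^{\gamma'}+C\exp\big(-cR^{2\gamma'/\gamma-2}\big)\le CR^{\gamma'}.$$
After enlarging $C$, the final bound holds for all $R\ge\sqrt\alpha$. For $R<\sqrt\alpha$, Harnack's inequality in dimension $k$ then gives
$$\rho_\alpha(|v|\le R)\le C(R/\sqrt\alpha)^k\min\{1,\alpha\}^{\gamma'/2}.$$
The Gaussian factor satisfies $\rho_\alpha(|w|^2\le R)\le C\min\{1,R/\alpha\}^{(d-k)/2}$.

Put $R=C_1\tau<1$. By (7) and the product structure,
$$\rho_\alpha\big(|f-f(p_0)|\le\tau\big)\le C\begin{cases}R^{\gamma'},&\alpha\le R^2,\\ R^k\alpha^{(\gamma'-k)/2},&R^2\le\alpha\le R,\\ R^{(k+d)/2}\min\{1,\alpha\}^{(\gamma'-d)/2},&\alpha\ge R.\end{cases}$$
The right side attains its maximum at one of $\alpha=R^2,R,1$. By (18), it is at most $C\tau^{\gamma_*}$.

Take $\tau=cn^{-1/\gamma_*}$ with $c$ small. By a union bound, with probability at least $\frac12$ no $f(X_j)$ is within $\tau$ of $f(p_0)$. ∎

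## B Discussion on Changing the Drift or the Noise

**Other descent directions can be much worse.** Let $d\ge2$, $f_1=|x|^2/2$ and $f_2=|x-e_1|^2/2$. Up to scaling and rotation, this is the convex test problem of [1, Appendix G]. Here $N=k=1$, so that test cannot reveal the obstruction of Theorem 3.1.

Now normalize the two gradients before taking their min-norm combination. The resulting descent field is $b=\frac12\nabla(|x|+|x-e_1|)$. Use the coordinates $a=|x|+|x-e_1|\ge1$ and $y=|x|-|x-e_1|\in[-1,1]$. The stationary density of $(a,y)$ is proportional to
$$e^{-a/(2\alpha)}\,(a^2-y^2)\big[(a^2-1)(1-y^2)\big]^{(d-3)/2}.$$
As $\alpha\to0$, the law of $x$ tends to the $\mathrm{Beta}(\frac{d+1}2,\frac{d+1}2)$ law on the Pareto segment. In this limit, an $r$-ball at an endpoint has mass of order $r^{(d+1)/2}$. For MOO-LD, Theorem 3.2 guarantees mass $\Omega(r)$.

**Curvature-adapted noise repairs the hard instance.** For the objectives of Theorem 3.1, run MOO-LD in the coordinates $z=A^{1/2}x$. The condition number becomes $1$, and Theorem 3.3 gives the rate $(\log n/n)^{1/k}$. In the original coordinates, this uses a preconditioned descent direction and noise covariance proportional to $A^{-1}$. Theorem 3.1 shows that preconditioning the direction alone cannot give this improvement.
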